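\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,a4wide}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{hypo}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A short proof of the central limit theorem for conditional laws given an extreme component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Consider a random pair $(X,Y)$ whose normalized conditional law, given that
  $X$ is large, has a limit. Foug\`eres and Soulier estimated the second
  marginal of this limit and stated a functional central limit theorem for
  their estimator. We give a short proof of this theorem, with a corrected
  limit, under weaker assumptions. The estimator is affine invariant, and a
  change of threshold acts on the limit law as an affine map. The random
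  threshold therefore drops out, and a coupling reduces the problem to
  Donsker's theorem for an i.i.d.\ real sample. An example with independent
  components shows that the correction of the limiting process is necessary.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that we observe independent copies of a pair $(X,Y)$ and wish to
describe $Y$ on the rare occasions when $X$ exceeds a high level. The
conditional extreme value model, studied by \citet{HR} and \citet{DR},
postulates that for suitable functions $\psi>0$, $a>0$ and $m$,
\begin{gather} \label{eq:cev}
  \mathbb P\left(\frac{X-u}{\psi(u)}\le x,\ \frac{Y-m(u)}{a(u)}\le y
    \;\Big|\; X>u\right)\to F(x,y) \; , \qquad u\to\infty \; .
\end{gather}
\citet{FS} estimate the second marginal $\Psi$ of $F$ from the $k$ observations
with largest first component. Their estimator $\hat\Psi$ is the empirical
distribution function of the corresponding values of $Y$, after an empirical
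centering and scaling. Their main result is a functional central limit theorem
for $k^{1/2}(\hat\Psi-\Psi)$. It is Theorem~10 in the arXiv version of their
paper, to which all our references apply.

Their proof begins with the weak convergence of a two-parameter tail empirical
process, obtained from an entropy theorem for triangular arrays. This
convergence is extended to unbounded integrands by approximation. Vervaat's
lemma then gives the fluctuations of the random threshold, and these must be
carried through the estimators of location and scale and through $\hat\Psi$
itself. Tail empirical processes with random levels are also the tool of
\citet{KT}, for related estimators under regular variation.

Another approach is to compare the extreme observations with a sample from the
limit law. \citet{BDV1} developed it in the univariate case, by conditioning on
the threshold and bounding Wasserstein distances. \citet{BDV2} used a maximal
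coupling to treat covariates in a proportional tail model, where the limit is a
product measure. These two papers are the closest to ours in method. The
conditional independence of the selected observations given the threshold is
classical, see \citet{KR}. \citet{BCK} have recently used it to compare
concomitants of order statistics with an ideal sample.

Our purpose is to give a short proof of the central limit theorem by combining
these ideas with two invariance properties. First, $\hat\Psi$ does not change
when increasing affine maps are applied to the two coordinates of the data.
Second, moving the threshold in the limit model amounts to applying such maps;
this follows from a convergence of types argument of the kind used by
\citet{HR}. The fluctuations of the threshold thus cancel exactly and never
have to be computed. None of the steps of the original proof listed above is
needed, nor is the differentiability of $F$ in $x$. What remains is the
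familiar expansion of an i.i.d.\ empirical process with estimated location and
scale, as in \citet{Durbin}.

The theorem cannot be proved exactly as printed, because the formula given for
its limit is wrong, already for independent $X$ and $Y$. We prove the
convergence for the same estimator, at the same rate and in the same space,
under hypotheses implied by the original ones, and we identify the correct
limit.

Section~\ref{sec:prelim} states the assumptions and three elementary lemmas.
The theorem is stated and deduced from them in Section~\ref{sec:estim}.
Section~\ref{sec:product} compares the two formulas for the limit in the case
of a product measure. The lemmas are proved in Section~\ref{sec:proofs}.

\section{Assumptions and preliminary results}
\label{sec:prelim}

The letters $x$ and $y$ denote the coordinate functions on $\mathbb R^2$. For a
signed measure $\sigma$, we write $\sigma[h]=\int h\,\mathrm d\sigma$, and
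$h\sigma$ is the measure with density $h$ with respect to $\sigma$. Set
\begin{gather*}
  w=(|x|\vee1)(|y|\vee1)^2 \; , \qquad
  \|\sigma\|=\int w\,\mathrm d|\sigma|=\sup_{|h|\le w}|\sigma[h]| \; .
\end{gather*}
Let $\mathcal A$ be the group of maps $A(x,y)=(\alpha x+\beta,\alpha'y+\beta')$
with $\alpha,\alpha'>0$. The image $A\sigma$ of $\sigma$ under such a map
satisfies
\begin{gather} \label{eq:affine-norm}
  \|A\sigma\|\le(1+\alpha+|\beta|)(1+\alpha'+|\beta'|)^2\,\|\sigma\| \; .
\end{gather}

As in \citet{FS}, the right endpoint of $X$ is infinite. For real $t>1$, let
$b(t)=\inf\{u:\mathbb P(X>u)\le1/t\}$, and define $N_t\in\mathcal A$ and the
measure $\nu_t$ by
\begin{gather*}
  N_t(x,y)=\left(\frac{x-b(t)}{\psi\circ b(t)},
    \frac{y-m\circ b(t)}{a\circ b(t)}\right) \; , \qquad
  \nu_t=t\,\mathbb P(N_t(X,Y)\in\cdot) \; .
\end{gather*}
Put $\bar P_\gamma(s)=(1+\gamma s)^{-1/\gamma}$, with $\bar P_0(s)=\mathrm e^{-s}$.

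\begin{hypo} \label{hypo:main}
  There are $\gamma\ge0$, $\epsilon\in(0,1/\gamma)$ and a measure $\nu$ on
  $E=(-\epsilon,\infty)\times\mathbb R$ with the following properties.
  \begin{enumerate}[(i)]
  \item $\nu\{x>s\}=\bar P_\gamma(s)$ for $s>-\epsilon$, and $\nu$ charges no
    horizontal line.
  \item $\nu[w^2]<\infty$.
  \item $\Delta(t):=\|\mathbf 1_E\nu_t-\nu\|\to0$ as $t\to\infty$.
  \end{enumerate}
\end{hypo}

Throughout, $k=k_n$ is a sequence of integers such that
\begin{gather} \label{eq:k}
  k\to\infty \; , \qquad n/k\to\infty \; , \qquad k^{1/2}\Delta(n/k)\to0 \; .
\end{gather}

\begin{rem} \label{rem:compare}
  These conditions hold in the setting of \citet[Theorem~10]{FS}, with their
  limit measure restricted to $E$. Property (i) belongs to their basic model
  (their Assumption~1 and Remark~1). Their second order condition
  (Assumption~3, with $p^\dag\ge2$ and $q^\dag\ge4$) provides a measure
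  $\mu^\dag$ and a function $c$ tending to zero such that
  \begin{gather*}
    |\nu_t[h]-\nu[h]|\le c\circ b(t)\,\mu^\dag[|h|]
    \qquad\text{whenever } |h|\le w^2\mathbf 1_E \; ,
  \end{gather*}
  all these integrals being finite. This gives (ii) and $\Delta(t)=O(c\circ
  b(t))$. Finally, their $k$ is an intermediate sequence with
  $k^{1/2}c\circ b(n/k)\to0$, so it satisfies~(\ref{eq:k}).
\end{rem}

For $s>-\epsilon$, define the probability measure
$F^s=\mathbf 1_{\{x>s\}}\nu/\bar P_\gamma(s)$. Both its marginals are
continuous. The limit law in~(\ref{eq:cev}) is $F=F^0$, and
$\Psi(z)=F\{y\le z\}$. By (i) and (ii), $\gamma<1/2$ and $F[x]=1/(1-\gamma)$.
Following \citet{FS}, we scale $a$ so that $F[y^2]=1$. We write
\begin{gather*}
  \mu=(1-\gamma)F[xy] \; , \qquad \kappa=F[y] \; .
\end{gather*}

The first lemma says that all the laws $F^s$ are of the same type.

\begin{lem} \label{lem:stability}
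  For each $s>-\epsilon$, there is $A_s\in\mathcal A$ such that $A_sF^s=F$. It
  maps the line $\{x=s\}$ onto the line $\{x=0\}$, and its coefficients remain
  bounded as $s\to0$.
\end{lem}

Now let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, and set
$(\tilde X_i,\tilde Y_i)=N_{n/k}(X_i,Y_i)$. Ties among the $X_i$, if any, are
broken at random. That is, we rank the observations by the lexicographic order
of the keys $(\tilde X_i,\Theta_i)$, where the $\Theta_i$ are i.i.d.\ uniform on
$[0,1]$ and independent of the data. Let $(S_n,T_n)$ be the $(k+1)$-th largest
key.

\begin{lem} \label{lem:conditioning}
  We have $S_n\to_P0$. Given $(S_n,T_n)=(s,\theta)$, the $k$ pairs
  $(\tilde X_i,\tilde Y_i)$ with larger keys, listed by increasing index, are
  i.i.d.\ with law $f\nu_{n/k}/\nu_{n/k}[f]$, where
  $f=\mathbf 1_{\{x>s\}}+(1-\theta)\mathbf 1_{\{x=s\}}$.
\end{lem}

The last lemma is the usual maximal coupling.

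\begin{lem} \label{lem:coupling}
  For any probability measure $Q$ on $\mathbb R^2$, i.i.d.\ samples of size $k$
  from $Q$ and from $F$ can be defined on one probability space so that their
  empirical measures $\mathbb Q$ and $\mathbb F$ satisfy
  $\mathbb E\|\mathbb Q-\mathbb F\|\le\|Q-F\|$.
\end{lem}

\section{Nonparametric estimation of $\Psi$}
\label{sec:estim}

\subsection{Definitions}

Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the first components in decreasing order,
and let $Y_{[i]}$ be the second component paired with $X_{(i)}$. The estimators
of \citet{FS} are
\begin{gather*}
  \hat m=\frac{\sum_{i=1}^kY_{[i]}\{X_{(i)}-X_{(k+1)}\}}
  {\sum_{i=1}^k\{X_{(i)}-X_{(k+1)}\}} \; , \qquad
  \hat a=\left\{\frac1k\sum_{i=1}^k(Y_{[i]}-\hat m)^2\right\}^{1/2} \; , \\
  \hat\Psi(z)=\frac1k\sum_{i=1}^k\mathbf 1_{\{Y_{[i]}\le\hat m+\hat az\}} \; .
\end{gather*}
We set $\hat\Psi=0$ if the denominator of $\hat m$ vanishes; the proof below
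shows that this has probability tending to zero. If a map $A\in\mathcal A$ is
applied to all the data, then $\hat m$ becomes $\alpha'\hat m+\beta'$ and
$\hat a$ becomes $\alpha'\hat a$. Hence \emph{$\hat\Psi$ is invariant under
  $\mathcal A$}.

\subsection{Central limit theorem}

Let $G$ be the $F$-Brownian bridge, that is, the centered Gaussian process
indexed by $L^2(F)$ with $\mathrm{cov}(G[g],G[h])=F[gh]-F[g]F[h]$. Define
\begin{gather*}
  B(z)=G[\mathbf 1_{\{y\le z\}}] \; , \qquad U=(1-\gamma)G[xy] \; , \qquad
  V=G[y^2] \; .
\end{gather*}
The process $B$ is a standard Brownian bridge composed with $\Psi$, and we take
it continuous. We write $\mathcal D(I)$ for the space of c\`adl\`ag functions
on an interval $I$, with the $J_1$ topology.

\begin{theo} \label{theo:main}
  Suppose that Assumption~\ref{hypo:main} and~(\ref{eq:k}) hold, that $\mu=0$
  and that $\Psi$ is differentiable. Then the finite dimensional distributions
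  of $k^{1/2}(\hat\Psi-\Psi)$ converge to those of
  \begin{gather} \label{eq:M}
    M(z)=B(z)+\Psi'(z)\left\{U+z\left(\tfrac12V-\kappa U\right)\right\} \; .
  \end{gather}
  If $\Psi'$ is continuous, the convergence holds in
  $\mathcal D((-\infty,\infty))$.
\end{theo}

The continuity of $\Psi'$ is not mentioned in \citet{FS}, but it is implicit in
any claim of convergence to $M$ in $\mathcal D((-\infty,\infty))$. This is the
content of the next lemma, which plays no role in the proof of the theorem.

\begin{lem} \label{lem:paths}
  If $M$ has a c\`adl\`ag version, then $\Psi'$ is continuous.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
  We first remove the threshold. Since $S_n\to_P0$, there is $\delta_n\to0$
  with $\mathbb P(|S_n|>\delta_n)\to0$. It suffices to prove the theorem under
  the conditional laws of Lemma~\ref{lem:conditioning}, given
  $(S_n,T_n)=(s_n,\theta_n)$, for every deterministic sequence with $s_n\to0$.
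  Indeed, the conditional expectation of a bounded continuous test function
  then converges uniformly over $|s|\le\delta_n$ and $\theta\in[0,1]$, and we
  can integrate.

  Fix such a sequence and put $t=n/k$. Let $P_n=f_n\nu_t/\nu_t[f_n]$ be the law
  given by Lemma~\ref{lem:conditioning}. For large $n$ we have
  $0\le f_n\le\mathbf 1_E$, and $F^{s_n}=f_n\nu/\nu[f_n]$ because $\nu$ charges
  no vertical line. Therefore
  \begin{gather*}
    \|P_n-F^{s_n}\|
    =\frac{\bigl\|f_n(\nu_t-\nu)-(\nu_t[f_n]-\nu[f_n])F^{s_n}\bigr\|}{\nu_t[f_n]}
    \le\frac{\Delta(t)\,(1+\|F^{s_n}\|)}{\bar P_\gamma(s_n)-\Delta(t)}
    =O(\Delta(t)) \; .
  \end{gather*}
  Set $Q_n=A_{s_n}P_n$. By Lemma~\ref{lem:stability}, (\ref{eq:affine-norm})
  and~(\ref{eq:k}),
  \begin{gather} \label{eq:close}
    \|Q_n-F\|=\|A_{s_n}(P_n-F^{s_n})\|=o(k^{-1/2}) \; .
  \end{gather}
  Apply $A_{s_n}N_t$ to the data. This leaves $\hat\Psi$ unchanged, moves the
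  threshold to $0$, and turns the $k$ selected observations into an i.i.d.\
  sample from $Q_n$. If $\mathbb Q_n$ is its empirical measure and
  $\mathbb Q_n[x]>0$, then $\hat\Psi(z)=\mathbb Q_n\{y\le\xi_n+v_nz\}$, where
  \begin{gather} \label{eq:xi-v}
    \xi_n=\frac{\mathbb Q_n[xy]}{\mathbb Q_n[x]} \; , \qquad
    v_n=\left(\mathbb Q_n[y^2]-2\xi_n\mathbb Q_n[y]+\xi_n^2\right)^{1/2} \; .
  \end{gather}

  We now pass to the limit. Let $G_n=k^{1/2}(\mathbb Q_n-F)$ and
  $B_n(z)=G_n\{y\le z\}$. By~(\ref{eq:close}) and Lemma~\ref{lem:coupling}, we
  may assume that $\|G_n-k^{1/2}(\mathbb F_n-F)\|\to_P0$, where $\mathbb F_n$ is
  the empirical measure of an i.i.d.\ sample of size $k$ from the fixed law
  $F$. The functions $\mathbf 1_{\{y\le z\}}$, $x$, $y$, $xy$ and $y^2$ are all
  dominated by $w\in L^2(F)$. Hence, in
  $\mathcal D([-\infty,\infty])\times\mathbb R^4$,
  \begin{gather*}
    (B_n,G_n[x],G_n[y],G_n[xy],G_n[y^2])\Rightarrow(B,G[x],G[y],G[xy],G[y^2]) \; .
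  \end{gather*}
  Indeed, with $\mathbb F_n$ in place of $\mathbb Q_n$, the multivariate central
  limit theorem gives the finite dimensional distributions, and the first
  component is tight by Donsker's theorem for the empirical distribution
  function of i.i.d.\ real variables \citep[Theorem~19.3]{vdV}.

  By Skorohod's representation theorem we may take this convergence to be
  almost sure. Since $B$ is continuous, $B_n\to B$ uniformly. Since $F[xy]=0$,
  $F[x]=1/(1-\gamma)$ and $F[y^2]=1$, the formulas~(\ref{eq:xi-v}) give
  \begin{gather*}
    k^{1/2}\xi_n\to U \; , \qquad k^{1/2}(v_n-1)\to\tfrac12V-\kappa U \; .
  \end{gather*}
  Finally,
  \begin{gather*}
    k^{1/2}\{\hat\Psi(z)-\Psi(z)\}
    =B_n(\xi_n+v_nz)+k^{1/2}\{\Psi(\xi_n+v_nz)-\Psi(z)\} \; .
  \end{gather*}
  The first term converges to $B(z)$, locally uniformly. The second converges
  to $M(z)-B(z)$ for each $z$, by the definition of the derivative. If $\Psi'$
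  is continuous, the mean value theorem makes this convergence locally uniform
  too, and convergence in $\mathcal D((-\infty,\infty))$ follows.
\end{proof}

\section{Case of a product measure}
\label{sec:product}

To compare~(\ref{eq:M}) with the original formula, write $G[h]=W[h]-F[h]W[1]$,
where $W$ is the centered Gaussian process on $L^2(F)$ with covariance $F[gh]$.
The limit stated in \citet[Theorem~10]{FS} is
\begin{gather*}
  M_0(z)=W[\mathbf 1_{\{y\le z\}}]-\frac{\partial F}{\partial x}(0,z)\,W[1]
  +\Psi'(z)\left\{(1-\gamma)W[xy]+\tfrac12zW[y^2]\right\} \; .
\end{gather*}
If $F$ is a product measure, then $\kappa=\mu=0$ and
$\frac{\partial F}{\partial x}(0,z)=\Psi(z)$, so that
\begin{gather} \label{eq:difference}
  M_0(z)=M(z)+\tfrac12z\Psi'(z)W[1] \; .
\end{gather}
Here $W[1]$ is standard Gaussian and independent of $G$, hence of $M$.

\begin{prop} \label{prop:example}
  Let $X$ be standard exponential, let $Y$ be standard Gaussian and independent
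  of $X$, and let $k=\lfloor n^{1/2}\rfloor$. The hypotheses of
  \citet[Theorem~10]{FS} hold, but $k^{1/2}\{\hat\Psi(z)-\Psi(z)\}$ does not
  converge weakly to $M_0(z)$ for any $z\ne0$.
\end{prop}

The discrepancy can also be seen without Theorem~\ref{theo:main}. In this
example the $Y_{[i]}$ are i.i.d.\ standard Gaussian, and
$\hat a^2=k^{-1}\sum_{i=1}^kY_{[i]}^2+O_P(1/k)$. The limiting variance of
$k^{1/2}(\hat a-1)$ is thus $1/2$, whereas \citet[Corollary~9]{FS} gives the
limit $W[y^2]/2$, of variance $3/4$.

Two terms are lost in the proof of that corollary. An integral of $y^2$ over
$\{x>S_n\}$ is replaced by the integral over $\{x>0\}$, although the strip
between the two has width of order $k^{-1/2}$. The cross term in the expansion
of $\hat a^2$ is also dropped, which matters when $\kappa\ne0$.

\section{Proofs}
\label{sec:proofs}

We use Khinchin's convergence of types theorem
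\citep[Proposition~0.2]{Resnick}: if real random variables satisfy
$Z_n\Rightarrow Z$ and $\alpha_nZ_n+\beta_n\Rightarrow Z'$, with $\alpha_n>0$
and $Z,Z'$ non degenerate, then $(\alpha_n,\beta_n)$ converges in
$(0,\infty)\times\mathbb R$. Applied to each coordinate, it gives the following
statement for laws on $\mathbb R^2$.
\begin{quote}
  (T) If $L_n\Rightarrow L$ and $A_nL_n\Rightarrow L'$, where
  $A_n\in\mathcal A$ and $L,L'$ have non degenerate marginals, then $A_n$
  converges to some $A\in\mathcal A$, and consequently $AL=L'$.
\end{quote}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
  Fix $s$, and put $u=b(t)+s\,\psi\circ b(t)$ and $t'=1/\mathbb P(X>u)$. As
  $t\to\infty$, we have $t/t'=\nu_t\{x>s\}\to\bar P_\gamma(s)$, so
  $t'\to\infty$. The definition of $b$ gives $b(t')\le u$ and
  $\mathbb P(X>b(t'))\le1/t'$. Hence the events $\{X>u\}$ and $\{X>b(t')\}$
  coincide almost surely. Let $L_t$ be the law of $(X,Y)$ given this event. By
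  Assumption~\ref{hypo:main},
  \begin{gather*}
    N_tL_t=\frac{\mathbf 1_{\{x>s\}}\nu_t}{\nu_t\{x>s\}}\Rightarrow F^s \; , \qquad
    N_{t'}L_t=\frac{\mathbf 1_{\{x>0\}}\nu_{t'}}{\nu_{t'}\{x>0\}}\Rightarrow F \; .
  \end{gather*}
  By (T), $N_{t'}N_t^{-1}$ converges to a map $A_s\in\mathcal A$ with
  $A_sF^s=F$. The first marginals of $F^s$ and $F$ have left endpoints $s$ and
  $0$, so $A_s$ maps $\{x=s\}$ onto $\{x=0\}$. If $s_n\to0$, then
  $F^{s_n}\Rightarrow F$ and $A_{s_n}F^{s_n}=F$. By (T) again, $A_{s_n}$
  converges, so its coefficients are bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conditioning}]
  For $s>-\epsilon$, the variable
  $k^{-1}\sum_{i=1}^n\mathbf 1_{\{\tilde X_i>s\}}$ has mean
  $\nu_{n/k}\{x>s\}$ and variance $O(1/k)$, so it converges in probability to
  $\bar P_\gamma(s)$. This limit is less than $1$ if $s>0$ and greater than $1$
  if $s<0$. Hence $S_n\to_P0$.

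  The keys $K_i=(\tilde X_i,\Theta_i)$ are almost surely distinct. Fix an index
  $j$ and a set $I$ of $k$ other indices. Given $K_j=(s,\theta)$, the event that
  $I$ indexes exactly the larger keys is the intersection of the events
  $\{K_i>(s,\theta)\}$, $i\in I$, and $\{K_i<(s,\theta)\}$,
  $i\notin I\cup\{j\}$. Each concerns a different observation. Conditionally on
  it, the pairs $(\tilde X_i,\tilde Y_i)$, $i\in I$, are therefore independent,
  with the law of $(\tilde X_1,\tilde Y_1)$ given $K_1>(s,\theta)$. This is the
  stated law, and it does not depend on $(I,j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
  Let $R=Q\wedge F$ and $p=1-R[1]$. With probability $1-p$, draw $Z=Z'$ from
  $R/(1-p)$. Otherwise, draw $Z$ from $(Q-R)/p$ and $Z'$ from $(F-R)/p$. Then
  $Z$ has law $Q$, $Z'$ has law $F$, and
  \begin{gather*}
    \mathbb E\|\delta_Z-\delta_{Z'}\|\le(Q-R)[w]+(F-R)[w]=\|Q-F\| \; .
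  \end{gather*}
  Take $k$ independent copies of $(Z,Z')$ and use the triangle inequality.
\end{proof}

This completes the proof of Theorem~\ref{theo:main}. The two remaining proofs
serve only to compare it with the original statement.

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
  Fix $z$. The factor of $\Psi'(z)$ in~(\ref{eq:M}) is $G[h]$, where
  $h=\lambda xy+z(y^2-1)/2$ and $\lambda=(1-\gamma)(1-\kappa z)$. We claim that
  its variance $F[h^2]$ is positive. Otherwise $F$ is carried by $H=\{h=0\}$.
  If $\lambda z=0$, then $H$ consists of two horizontal or vertical lines,
  which $F$ does not charge. So $H$ is a hyperbola centered at the origin. It
  also carries $F^1$, so the atomless law $F=A_1F^1$ is carried by
  $H\cap A_1H$. Two hyperbolas with infinitely many common points coincide,
  hence $A_1$ fixes the center of $H$. This is impossible, since $A_1$ maps
  $\{x=1\}$ onto $\{x=0\}$.

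  Thus $G[h]\ne0$ almost surely. If $M$ has a c\`adl\`ag version, then
  $M(z_j)-B(z_j)$ converges almost surely whenever $z_j\to z$ strictly from one
  side, and so $\Psi'(z_j)$ converges. Hence $\Psi'$ has one-sided limits at
  $z$. By the mean value theorem, both equal $\Psi'(z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
  Let $\Phi$ be the standard Gaussian law. Here $\gamma=0$, $b(t)=\log t$,
  $\psi=a=1$, $m=0$, and the limit measure on $\mathbb R^2$ is
  $\nu=\mathrm e^{-x}\,\mathrm dx\,\Phi(\mathrm dy)$. So $F$ is smooth,
  $\Psi=\Phi$ and $\mu=0$. Moreover,
  \begin{gather*}
    |\nu_t-\nu|=\mathbf 1_{\{x\le-\log t\}}\nu
    \le t^{-1}\mathrm e^{-2x}\,\mathrm dx\,\Phi(\mathrm dy) \; .
  \end{gather*}
  The second order condition of \citet{FS} therefore holds for all $\epsilon$,
  $p^\dag$ and $q^\dag$, with $c(u)=\mathrm e^{-u}$ and
  $\mu^\dag=\mathrm e^{-2x}\,\mathrm dx\,\Phi(\mathrm dy)$, and
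  $k^{1/2}c\circ b(n/k)=k^{3/2}/n\to0$. By Remark~\ref{rem:compare} and
  Theorem~\ref{theo:main}, the weak limit is $M(z)$. By~(\ref{eq:difference}),
  $\mathrm{var}\,M_0(z)-\mathrm{var}\,M(z)=z^2\Phi'(z)^2/4$, which is positive
  for $z\ne0$.
\end{proof}

\end{document}
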